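\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Ry}{\mathcal{R}_{y}}
\newcommand{\Rxy}{\mathcal{R}_{xy}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Robustness Analysis of Distributed Kernel-based\\ Robust Gradient Descent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many outliers distributed kernel-based robust gradient descent (DKRGD) can tolerate. An adversary replaces a fraction $\varepsilon$ of $N$ observations stored on $m$ machines. Under source and capacity conditions with exponents $r$ and $s$, we find the worst-case error caused by corrupted outputs, up to constants, as a function of $N$, $m$, $\varepsilon$, the stopping time and the scale parameter. The loss enters only through its flatness at the origin and its growth at infinity. Optimal robustness turns out to limit the number of machines. For $\frac12<r\le1$, the sharp limit is $N^{\frac{r-1/2}{2r+s}}$ for Huber's loss. For bounded nonconvex losses such as Hampel's, it is $N^{\frac{2r-1}{2r+s}}$ if inputs can be corrupted, and $N^{\frac{2r+s-1}{2r+s}}$, up to logarithms, if they cannot. Truncating the local predictions removes the first two limits and attains the minimax rate, which we show to be $N^{-\frac r{2r+s}}+\varepsilon^{\frac{2r}{2r+1}}$. For smooth losses the results extend to symmetric noise without any moments.
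\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 68T05, 68W15, 62G08, 62G35, 62C20

\section{Introduction}

Data held by many institutions often cannot be pooled, and for the same reason they cannot be inspected. The divide-and-conquer method fits an estimator on each of $m$ machines and averages the results \cite{ZDW,LGZ}. The user of the average does not know how many of the $N$ records were wrong, or on which machines the wrong records lay.

For clean data the method is well studied. Let $r\in(\frac12,1]$ and $s\in(0,1]$ be the source and capacity exponents. Distributed kernel gradient descent retains the optimal rate $N^{-r/(2r+s)}$ under each of the restrictions
\begin{equation}\label{eq:three}
m\lesssim N^{\frac{r-1/2}{2r+s}},\qquad m\lesssim N^{\frac{2r-1}{2r+s}},\qquad m\lesssim N^{\frac{2r+s-1}{2r+s}},
\end{equation}
up to logarithms or arbitrarily small powers. These are due to \cite{LZ}, to \cite{GLZ,MB} and to \cite{LC}, respectively. On clean data, the third shows that the first two reflect only the methods of proof.

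To protect against outliers, Guo, Hu and Shi \cite{GHS} studied gradient descent with losses $l_\sigma(u)=G(u^2/\sigma^2)$, which may be nonconvex. Meng, Mao and Guo \cite{MMG} introduced the distributed version, DKRGD, and asked whether it can be robust, rate optimal and scalable at once. Their theorems concern samples without outliers. There least squares is already optimal, and the robust loss appears only as an error term, which is removed by letting $\sigma$ grow like a power of $N$. This leaves open whether the algorithm is robust, which loss should be used, and what splitting the data costs in robustness.

We answer these questions under the assumptions of \cite{MMG}, for an adversary who sees the sample and its partition. Our contributions are the following.

First, we obtain matching upper and lower bounds for the error of DKRGD with corrupted outputs. They show that bounded losses, which are necessarily nonconvex, are polynomially more robust than convex ones when there are many machines. They also show that, with the scale recommended in \cite{MMG}, one outlier can destroy the optimal rate.

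Second, we show that all three restrictions in \eqref{eq:three} are true thresholds for optimal robustness. The first is sharp for convex losses, the second for bounded losses with corrupted inputs, and the third for bounded losses with corrupted outputs. The second rests on an attack that turns the fitting of local noise into bias.

Third, we find the minimax rate under contamination. It is attained in the widest of the three ranges if the local predictions are truncated before averaging, which needs no further communication or tuning parameter. For smooth losses, we also prove these results for symmetric noise with arbitrarily heavy tails.

Section \ref{sec:setting} describes the losses, the algorithms and the contamination models. Section \ref{sec:main} states the results, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:decomp} develops the error decomposition. The proofs are completed in Section \ref{sec:proofs} and the Appendix.

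\section{Problem Setting and Distributed Kernel-based Robust Gradient Descent}\label{sec:setting}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $K(x,x)\le1$. Let $\HK$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. The clean sample $D$ consists of $N\ge3$ independent draws from a distribution $\rho$ on $\mathcal X\times\R$, with regression function $f_\rho$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

Normalize the windowing function by $G'_+(0)=1$, and put
\[
\psi(u)=uG'(u^2),\qquad \phi(u)=\int_0^u\psi,\qquad \psi_\sigma(u)=\sigma\psi(u/\sigma).
\]
We assume that $\psi$ is $1$-Lipschitz and nonnegative on $[0,\infty)$, and that it has the following two indices.
\begin{itemize}
\item The \emph{flatness} $p\in[\frac12,\infty]$. The function $\psi$ is $C^1$ near $0$, and $(1-\psi'(u))/|u|^{2p}$ has a finite positive limit as $u\to0$. If $\psi(u)=u$ near $0$, we set $p=\infty$ and read $\sigma^{-2p}$ as $0$.
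\item The \emph{growth} $\beta\in[0,1]$. Either $\phi$ is bounded and $\beta=0$, or $\beta>0$ and $\psi(u)\asymp u^{\beta-1}$ for $u\ge1$.
\end{itemize}
The exponent $p$ is the one used in \cite{GHS,MMG}. Every convex loss with bounded $\psi$ has $\beta=1$.

\medskip
\noindent\textbf{Example 1.} Huber's loss has $\psi(u)=\sgn(u)\min\{|u|,1\}$, $p=\infty$ and $\beta=1$.

\noindent\textbf{Example 2.} The Fair loss has $\psi(u)=u/(1+|u|)$, $p=\frac12$ and $\beta=1$.

\noindent\textbf{Example 3.} The Welsch loss has $\psi(u)=ue^{-u^2/2}$, $p=1$ and $\beta=0$.

\noindent\textbf{Example 4.} Hampel's loss \cite{HRRS} has $\psi(u)=\sgn(u)\min\{|u|,1,(3-|u|)_+\}$, $p=\infty$ and $\beta=0$.
\medskip

The assumptions imply that $\psi$ is bounded and that
\begin{equation}\label{eq:phi}
c\min\{z^2,1\}\le\phi(z)\le z^2/2,\qquad\phi(2z)\le C\phi(z),\qquad|\phi(u+z)-\phi(u)|\le C(1+\phi(z)).
\end{equation}
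Moreover, $\phi(z)\asymp\min\{z^2,|z|^\beta\}$. We fix $\delta\in(0,1]$ such that $\psi'\ge\frac12$ on $[-\delta,\delta]$, and $\psi'=1$ there if $p=\infty$.

\subsection{DKRGD with Contaminated Samples}

Fix a step size $\eta\in(0,1]$. The sample is split into blocks $D_1,\dots,D_m$ of size $n=N/m$. Starting from $f_{0,D_j}=0$, DKRGD computes
\begin{equation}\label{eq:alg}
f_{t+1,D_j}=f_{t,D_j}-\frac\eta n\sum_{(x,y)\in D_j}\psi_\sigma\big(f_{t,D_j}(x)-y\big)K_x,\qquad \bar f_T=\frac1m\sum_{j=1}^mf_{T,D_j}.
\end{equation}

The algorithm is given a modified sample $\tilde D$ in place of $D$. Let $0\le k\le N$ and $\varepsilon=k/N$. Under \emph{output contamination}, at most $k$ outputs are replaced by arbitrary real numbers. Under \emph{full contamination}, at most $k$ pairs are replaced by arbitrary points of $\mathcal X\times\R$. The replacements may depend on $\rho$, on $D$ and on the partition.

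\subsection{DKRGD with Truncation}

Let $\pi_\sigma(z)=\sgn(z)\min\{|z|,\sigma\}$. With the same local iterates, define
\begin{equation}\label{eq:trunc}
\bar f^{\,\pi}_T(x)=\frac1m\sum_{j=1}^m\pi_\sigma\big(f_{T,D_j}(x)\big).
\end{equation}
This estimator has the same cost as $\bar f_T$, although it need not belong to $\HK$.

\section{Main Results}\label{sec:main}

Let $L_Kf=\int f(x)K_x\,d\rho_X$. We use the assumptions of \cite{MMG}. Their constants are set to one, which can be arranged by rescaling $K$ and $y$.

\begin{assumption}\label{as:1}
$|y|\le1$ almost surely.
\end{assumption}
\begin{assumption}\label{as:2}
$f_\rho=L_K^ru_\rho$ with $r>\frac12$ and $\|u_\rho\|_\rho\le1$.
\end{assumption}
\begin{assumption}\label{as:3}
$\Tr\big((L_K+\lambda I)^{-1}L_K\big)\le\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$.
\end{assumption}

The worst-case risk of an estimator $\hat f$ is
\[
\sup_{(\mathcal X,K,\rho)}\Big(\E\sup_{\tilde D}\|\hat f(\tilde D)-f_\rho\|_\rho^2\Big)^{1/2},
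\]
where the outer supremum runs over all problems that satisfy the assumptions. We denote it by $\Ry(\hat f)$ for output contamination and by $\Rxy(\hat f)$ for full contamination, so that $\Ry\le\Rxy$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $r,s,\eta$ and $G$. For a sufficiently small constant $b_0$ and a sufficiently large constant $C_*$, consider the conditions
\begin{equation}\label{eq:cond}
n\ge C_*T^{\max\{r,1\}}\log^5N,\qquad\sigma\ge1/b_0,\qquad\sigma^{2p+1}\ge\sqrt T,\qquad\varepsilon T\le2.
\end{equation}
The third is void when $p=\infty$. Our first result gives the exact order of the risk.

\begin{theorem}\label{thm:1}
Let $\alpha=\beta/(4-2\beta)$. Under Assumptions \ref{as:1}--\ref{as:3} and \eqref{eq:cond},
\begin{equation}\label{eq:main}
\Ry(\bar f_T)\asymp T^{-r}+\sqrt{\frac{T^s}N}+\sigma^{-2p}+\varepsilon\sigma\sqrt T\,\big(1+T\min\{m\varepsilon,1\}\big)^{\alpha}.
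\end{equation}
If also $n\sigma^2\ge T^{1+s}$, then $\Rxy(\bar f_T)$ has the same order.
\end{theorem}

The last factor is what the adversary gains by concentrating the outliers on a few machines. It disappears exactly when the loss is bounded. If $m\varepsilon\ge1$, balancing the first, third and fourth terms gives the error $\varepsilon^\gamma$, where
\[
\frac1\gamma=1+\frac1{2p}+\frac1{(2-\beta)r}.
\]

\begin{remark}
Put $T_*=N^{1/(2r+s)}$, and let $p<\infty$ and $T\asymp T_*$. Without outliers, \eqref{eq:main} gives the optimal rate if and only if $\sigma\gtrsim T_*^{r/(2p)}$. The choice in \cite{MMG} is $\sigma\ge T_*^{(p+1+r)/(2p)}$. With that choice and $k=1$, the risk exceeds the optimal rate by a factor of order at least $T_*^{1+(1+r)/(2p)-r-s}$. This factor always diverges for the Fair loss, and it diverges for the Welsch loss when $r+2s<3$.
\end{remark}

The condition $n\sigma^2\ge T^{1+s}$ cannot be dropped for any of the losses.

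\begin{theorem}\label{thm:2}
Under Assumptions \ref{as:1}--\ref{as:3}, if $\sigma\ge1$, $n\ge C_*T\log N$ and $\varepsilon T\le2$, then
\[
\Rxy(\bar f_T)\gtrsim\varepsilon\sigma\sqrt T\,\min\Big\{m\varepsilon T,\ \sqrt{T^{1+s}/(n\sigma^2)}\Big\}^{1/2}.
\]
\end{theorem}

Local estimators are undersmoothed, so they travel far in $\HK$ while fitting noise. Ordinarily this motion averages out. The attack ties it to one fixed direction on every attacked machine. All inserted outputs equal zero and their residuals stay below $\sigma$, so they are never rejected. Truncation defeats both this attack and the concentration of outliers.

\begin{theorem}\label{thm:3}
Under Assumptions \ref{as:1}--\ref{as:3} and \eqref{eq:cond},
\begin{equation}\label{eq:truncbound}
\Rxy(\bar f^{\,\pi}_T)\lesssim T^{-r}+\sqrt{T^s/N}+\sigma^{-2p}+\varepsilon\sigma\sqrt T.
\end{equation}
For $p=\infty$, $\sigma=1/b_0$ and $T=\lceil\min\{T_*,\varepsilon^{-2/(2r+1)}\}\rceil$, the right-hand side has order
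\begin{equation}\label{eq:minimax}
N^{-\frac r{2r+s}}+\varepsilon^{\frac{2r}{2r+1}}.
\end{equation}
Conversely, for every estimator $\hat f$, distributed or not, $\Ry(\hat f)$ is at least a constant times \eqref{eq:minimax}.
\end{theorem}

Thus the largest number of outliers compatible with the clean rate has the order of
\[
k_*=\big\lceil NT_*^{-r-1/2}\big\rceil=\Big\lceil N^{\frac{2r+2s-1}{4r+2s}}\Big\rceil .
\]
Call an algorithm with $m=m(N)$ machines \emph{optimally robust} if, for $k=k_*$, some choice of $T$ and $\sigma$ gives risk $O(N^{-r/(2r+s)})$. The choice is not restricted by \eqref{eq:cond}.

\begin{theorem}\label{thm:4}
Let Assumptions \ref{as:1}--\ref{as:3} hold with $\frac12<r\le1$. If $p<\infty$, DKRGD is not optimally robust for any $m$. If $p=\infty$, the following hold.
\begin{enumerate}
\item[(i)] For $\beta>0$ and either kind of contamination, DKRGD is optimally robust if and only if $m=O\big(N^{\frac{r-1/2}{2r+s}}\big)$.
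\item[(ii)] For $\beta=0$ and full contamination, it is optimally robust if and only if $m=O\big(N^{\frac{2r-1}{2r+s}}\big)$.
\item[(iii)] For $\beta=0$ and output contamination, it is optimally robust if $m=O\big(N^{\frac{2r+s-1}{2r+s}}/\log^5N\big)$, and only if $m=O\big(N^{\frac{2r+s-1}{2r+s}}\big)$. The same is true of DKRGD with truncation, for every $\beta$ and either kind of contamination.
\end{enumerate}
\end{theorem}

Finally, we remove the boundedness of the outputs. In the next assumption the noise need not have a mean, and $f_\rho$ denotes the center of symmetry. After rescaling, it covers every fixed symmetric noise law, including the Cauchy law.

\begin{assumption}\label{as:4}
Given $x$, the noise $y-f_\rho(x)$ is symmetric, and it exceeds $1$ in absolute value with probability at most $b_0$.
\end{assumption}

\begin{theorem}\label{thm:5}
Let $\frac12<r\le1$, and let $\psi$ have bounded second and third derivatives. Fix $\sigma\ge1/b_0$, and allow the constants to depend on it. If Assumption \ref{as:1} is replaced by Assumption \ref{as:4}, then Theorems \ref{thm:1}--\ref{thm:4} hold for this $\sigma$ in the form stated for $p=\infty$, whatever the flatness of the loss.
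\end{theorem}

In particular, unmodified DKRGD with the Welsch loss and a constant scale attains the minimax rate \eqref{eq:minimax} under heavy-tailed symmetric noise and corrupted outputs. It can use nearly $N^{(2r+s-1)/(2r+s)}$ machines. Smooth convex losses are optimally robust only up to $N^{(r-1/2)/(2r+s)}$ machines.

\begin{remark}
The risks are worst cases over kernels and distributions, and a particular kernel may allow better rates. The stopping time uses $r$, $s$ and, when $k>k_*$, a bound on $\varepsilon$. We do not claim that the first condition in \eqref{eq:cond} is sharp for $r>1$, or that Theorem \ref{thm:2} gives the exact order of the risk.
\end{remark}

\section{Related Work}\label{sec:related}

The closest work is \cite{MMG}. For clean data and $T\asymp T_*$, it proves the bound $T^{-r}+T^{p+1}\sigma^{-2p}$. Up to logarithms, it allows $m\le N^{(2r+s-1)/(4r+2s)}$ in probability, and $m\le N^{(2r+s/2-1)/(2r+s)}$ in expectation when $r\le1$. Like \cite{GHS}, it treats the robust iteration as a small perturbation of least squares. This is not possible when some residuals exceed $\sigma$, as they may under contamination. For least squares on clean data, the third range in \eqref{eq:three} is due to Lin and Cevher \cite{LC}. A lower bound on the local sample size for smoothing splines appears in \cite{SC}.

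Nonparametric regression with outliers on one machine has been studied for H\"older and Sobolev classes \cite{DWBRS,ZW,MAM}. Chinot \cite{Ch} treats regularized Huber regression with corrupted labels under a local Bernstein condition. Li and Neykov \cite{LN} consider general star-shaped classes. In our normalization, their contamination term is $\sqrt\varepsilon$ for noise with bounded variance, and nearly $\varepsilon$ for sub-Gaussian noise and increments. The exponent in \eqref{eq:minimax} lies strictly between these. If the clean outputs have a known bound and only outputs are corrupted, the upper bound \eqref{eq:minimax} can also be obtained by clipping the outputs and running least squares. That device has no effect on the points inserted in Theorem \ref{thm:2}, and it is biased under Assumption \ref{as:4}.

It was observed in \cite{FXM} that one failing machine can spoil an average, and robust aggregation was proposed there. Zhao and Wan \cite{ZW} study spatially concentrated outliers for a clipped local Huber estimator. We know of no earlier sharp relation between the loss, the number of outliers and the number of machines.

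Several tools below are borrowed. The two representations used for the least squares bias follow \cite{LGZ,LZ}. The covering by a mistake bound is due to Zhang \cite{Zh}, and chaining over such covers follows \cite{SST}. The two-point bound is the modulus of continuity argument of \cite{CGR}. Truncation of predictions is a standard device in learning theory. The main new ingredients are the energy inequality of Proposition \ref{prop:energy}, the path estimates that it requires, and the attack of Proposition \ref{prop:attack}.

\section{Error decomposition}\label{sec:decomp}

We compare the iterates on each contaminated machine with a reference path computed from its clean sample. A comparison with $f_\rho$ would be too crude, because the local error is much larger than the error of the average.

\subsection{Preliminaries}

Case I refers to Assumption \ref{as:1}, and Case II to the setting of Theorem \ref{thm:5}. In this section, in Subsection \ref{sec:lemmas} and in the Appendix, we assume \eqref{eq:cond} and divide all outputs by $\sigma$. This divides $f_\rho$ and the iterates by $\sigma$, and replaces $\psi_\sigma,\pi_\sigma$ by $\psi$ and $\pi:=\pi_1$. Put
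\[
\begin{array}{lllll}
\text{Case I:}&b=1/\sigma,&\varrho=b,&\nu=b^{2p+1},&\zeta(u)=u;\\[2pt]
\text{Case II:}&b=b_0,&\varrho=1,&\nu=0,&\zeta(u)=\psi(u).
\end{array}
\]
In both cases $\|f_\rho\|_K\le\|u_\rho\|_\rho\le b\le b_0$ and $\sqrt T\nu\le1$. The constants $C$ in these parts do not depend on $b_0$ or $C_*$. We first take $b_0$ small and then $C_*$ large.

Fix a machine with clean sample $(x_i,y_i)_{i\le n}$. Let $\xi_i=y_i-f_\rho(x_i)$ and $\mathcal I=\{i:|\xi_i|>2b\}$. The set $\mathcal I$ is empty in Case I. Write $h_i=h(x_i)$ and $Sh=(h_i)_{i\le n}$. On $\R^n$ we use the Euclidean norm $|\cdot|$, and also $\langle v,v'\rangle_n=\frac1n\sum v_iv_i'$ with its norm $\|\cdot\|_n$. Put $S^*v=\frac1n\sum v_iK_{x_i}$. Scalar functions act on vectors coordinatewise. For any sequence, $\dot v_t=v_t-v_{t-1}$ and $\dot v_0=v_0$.

The reference path is
\[
g_0=0,\qquad u_t=Sg_t-(y_i)_{i\le n},\qquad\zeta_t=\zeta(u_t),\qquad g_{t+1}=g_t-\eta S^*\zeta_t.
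\]
With $\Lambda(z)=z-\pi(z)$, define
\[
V(h)=\frac1n\sum_i\phi(h_i),\qquad E_t(h)=V(h)+\frac{\|h\|_K^2}t,\qquad|v|_t=\sup_{0<\|h\|_K\le n}\frac{|\langle v,\Lambda(Sh)\rangle_n|}{E_t(h)}.
\]
The seminorm $|v|_t$ measures the correlation of $v$ with the part of a perturbation that exceeds the scale. We call the machine \emph{regular} if the following hold for all $\|h\|_K\le n$:
\begin{align}
&\sum_{t=1}^T\|\dot u_t\|_\infty\le Cb,\tag{R1}\\
&\max_{1\le t\le T}|\zeta_t|_t+\sum_{t=1}^T|\dot\zeta_t|_t\le Cb,\tag{R2}\\
&\frac1n\sum_{i\in\mathcal I}\phi(h_i)\le CbE_T(h),\tag{R3}\\
&\|h\|_\rho^2\le C\big(\|Sh\|_n^2+\|h\|_K^2/T\big),\qquad\|\pi(h)\|_\rho^2\le C\big(E_T(h)+1/T\big),\tag{R4}\\
&\sum_{t=1}^T\|\dot g_t\|_K\le C\big(1+\varrho\sqrt{T^{1+s}/n}\big),\qquad\|\pi(g_T)-g_T\|_\rho\le\varrho/N.\tag{R5}
\end{align}
These conditions involve only the clean sample.

\subsection{An energy inequality for one machine}

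Let $f_t$ be the iterates after $\varepsilon_jn$ entries of the local sample have been replaced, and put $h_t=f_t-g_t$ and $a=\varepsilon_jT$. Let $\Omega=0$ for output contamination, and $\Omega=\sum_{t=1}^T\|\dot g_t\|_K$ for full contamination.

\begin{proposition}\label{prop:energy}
On a regular machine, $\|h_T\|_K\le H$ and $V(h_T)\le H^2/T$ for a number $H$ satisfying
\begin{equation}\label{eq:energy}
H^2\le CT\nu^2+Ca\min\{H,\ 1+\phi(H)+\Omega\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $F(f)=\frac1n\sum_i\phi(f(x_i)-y_i)$, let $\tilde F$ be its contaminated version, and put $O=\tilde F-F$. Define $W_t=B_t+O_t$ by
\[
B_t(h)=F(g_t+h)-F(g_t)-\langle\zeta_t,Sh\rangle_n,\qquad O_t(h)=O(g_t+h)-O(g_t).
\]
Then $h_{t+1}=h_t-\eta\nabla W_t(h_t)$, and $\nabla W_t$ is $1$-Lipschitz. Hence $W_t(h_{t+1})\le W_t(h_t)-\frac12\|\dot h_{t+1}\|_K^2$. Put $\Sigma_\tau=\sum_{t=1}^\tau\|\dot h_t\|_K^2$. Summing and using $h_0=0$ gives, for $\tau\le T$,
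\begin{equation}\label{eq:sum}
\tfrac12\Sigma_\tau+B_\tau(h_\tau)\le\sum_{t=1}^\tau(B_t-B_{t-1})(h_t)+\mathcal W_\tau,
\end{equation}
where the contribution of the outliers has the two forms
\begin{equation}\label{eq:work}
\mathcal W_\tau=-O_\tau(h_\tau)+\sum_{t=1}^\tau(O_t-O_{t-1})(h_t)=-\sum_{t=1}^\tau\big(O_{t-1}(h_t)-O_{t-1}(h_{t-1})\big).
\end{equation}
Let $Z=\max_{\tau\le T}(\Sigma_\tau+V(h_\tau))$ and $H=\sqrt{TZ}$. By the Cauchy--Schwarz inequality, $E_t(h_t)\le Z$ and $\|h_t\|_K\le\sum_{i\le T}\|\dot h_i\|_K\le H$. Also $\|h_t\|_K\le CT\le n$, since $\psi$ and, by (R1), the vectors $\zeta_t$ are bounded.

\emph{The clean terms.} Write
\[
B_t(h)=\frac1n\sum_iw(u_{t,i},h_i)-\langle\zeta_t,\Lambda(Sh)\rangle_n,\qquad w(u,z)=\phi(u+z)-\phi(u)-\zeta(u)\pi(z).
\]
We have $w(0,z)=\phi(z)$ and $\partial_uw=\psi(u+z)-\psi(u)-\zeta'(u)\pi(z)$. This derivative is bounded, so it is $O(\phi(z))$ for $|z|\ge\delta/2$. For $|z|\le\delta/2$, it is $O(z^2)$ in Case II. In Case I with $|u|\le\delta/2$, it is $O(|z|(|u|+|z|)^{2p})$, and it vanishes if $p=\infty$. Since $2p\ge1$, we obtain
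\begin{equation}\label{eq:dw}
b\,|\partial_uw(u,z)|\le Cb\,\phi(z)+C\nu\sqrt{\phi(z)}
\end{equation}
for all $u$ in Case II, and for $|u|\le Cb$ in Case I.

By (R1), $|u_{t,i}|\le Cb$ for all $t$ when $i\notin\mathcal I$. For $i\in\mathcal I$, which occurs only in Case II, \eqref{eq:phi} gives $|w(u,z)|\le C\phi(z)$ for all $u$. Therefore \eqref{eq:dw} and (R1)--(R3) yield
\[
|B_\tau(h_\tau)-V(h_\tau)|+\sum_{t=1}^\tau|(B_t-B_{t-1})(h_t)|\le CbZ+C\nu\sqrt Z.
\]
As $b\le b_0$ is small, \eqref{eq:sum} gives $Z\le C\nu^2+C\max_\tau|\mathcal W_\tau|$.

\emph{The outlier term.} The function $O$ is $C\varepsilon_j$-Lipschitz. The second form in \eqref{eq:work} thus gives $|\mathcal W_\tau|\le C\varepsilon_jH$. For the first form, \eqref{eq:phi} gives $|O_\tau(h_\tau)|\le C\varepsilon_j(1+\phi(H))$. Moreover $|(O_t-O_{t-1})(h)|\le C\varepsilon_j\max_x|\dot g_t(x)|$, where $x$ runs over the original and the inserted inputs. This maximum is $\|\dot u_t\|_\infty$ under output contamination, and at most $\|\dot g_t\|_K$ in general. Hence $|\mathcal W_\tau|\le C\varepsilon_j(1+\phi(H)+\Omega)$. Multiplying by $T$ proves \eqref{eq:energy}.
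\end{proof}

\subsection{Error decomposition for DKRGD}

Let $\bar g$ be the average of $g_T$ over the $m$ machines.

\begin{proposition}\label{prop:decomp}
Suppose that all machines are regular. For every full contamination,
\[
\|\bar f^{\,\pi}_T-f_\rho\|_\rho\le\|\bar g-f_\rho\|_\rho+C\big(\nu+\varepsilon\sqrt T\big)+\varrho/N.
\]
If $\Omega\le\Omega_0$ on every machine, then, with $C$ depending also on $\Omega_0$,
\[
\|\bar f_T-f_\rho\|_\rho\le\|\bar g-f_\rho\|_\rho+C\nu+C\varepsilon\sqrt T\big(1+T\min\{m\varepsilon,1\}\big)^\alpha.
\]
\end{proposition}

\begin{proof}
Since $z^2\le C(1+|z|)^{2-\beta}\phi(z)$, the first part of (R4) gives
\begin{equation}\label{eq:L2}
\|h_T\|_\rho^2\le C(1+H)^{2-\beta}H^2/T.
\end{equation}
The first entry of the minimum in \eqref{eq:energy} gives $H\le C(\sqrt T\nu+a)$. If $a\le1$, then $H\le C$, and so $\|h_T\|_\rho\le C(\nu+\varepsilon_j\sqrt T)$.

Let $a>1$. Then $H\le Ca$, and the second part of (R4) gives $\|\pi(h_T)\|_\rho\le C\varepsilon_j\sqrt T$. If $\Omega\le\Omega_0$, the second entry of the minimum gives $(1+H)^{2-\beta}\le Ca$. By \eqref{eq:L2},
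\[
\|h_T\|_\rho^2\le Ca^{(4-\beta)/(2-\beta)}/T=C\varepsilon_j^2Ta^{2\alpha}.
\]
Now average over the machines, using $\frac1m\sum_j\varepsilon_j\le\varepsilon$ and $\varepsilon_j\le\min\{m\varepsilon,1\}$. For the truncated estimator, use also $|\pi(g+h)-\pi(g)|\le2|\pi(h)|$ and (R5).
\end{proof}

\begin{remark}
The Cauchy loss, $\phi(z)=\log(1+z^2/2)$, satisfies \eqref{eq:phi}, so Proposition \ref{prop:energy} applies to it. In the last proof, replace $(1+H)^{2-\beta}$ by $(1+H)^2/\log(e+H)$. The second bound then holds with $\sqrt{\log(e+T)}$ in place of the last factor, and the first is unchanged.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Preliminary Lemmas}\label{sec:lemmas}

Put $\ell=\log N$. We write w.h.p.\ for probability at least $1-N^{-q}$, where $q$ may be any fixed number at the cost of changing the constants. Union bounds over polynomially many events are therefore allowed.

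A random vector $v\in\R^n$ is \emph{$\kappa$-sub-Gaussian} if $\E e^{v\cdot z}\le e^{\kappa^2|z|^2/2}$ for all $z$. Such a vector is centered, and these parameters add under sums. For a linear map $P$ into a Hilbert space, $\E\|Pv\|^2\le\kappa^2\|P\|_{HS}^2$. By \cite{HKZ}, w.h.p.
\begin{equation}\label{eq:HKZ}
\|Pv\|\le C\kappa\big(\|P\|_{HS}+\sqrt\ell\,\|P\|\big).
\end{equation}

Let $\lambda=1/T$, $L_\lambda=L_K+\lambda I$ and $\bar r=\min\{r,1\}$. Define
\[
A=\operatorname{diag}(\zeta'(\xi_i)),\qquad U=I-\eta S^*AS,\qquad\|f\|_{(t)}=\|L_\lambda^{1/2}f\|_K+(t+1)^{-1/2}\|f\|_K.
\]
By the \emph{design} we mean $(x_i)$ in Case I and $(x_i,|\xi_i|)$ in Case II. It determines $A$, since $\psi'$ is even.

\begin{lemma}\label{lem:op}
W.h.p.\ the design satisfies, with $M=S^*AS+\lambda I$,
\begin{equation}\label{eq:design}
\|L_\lambda^{-1/2}(L_K-S^*S)L_\lambda^{-1/2}\|\le C\sqrt{T\ell/n}\le\tfrac18,\quad\tfrac18L_\lambda\preceq M\preceq2L_\lambda,\quad\Tr(L_\lambda^{-1}S^*S)\le CT^s.
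\end{equation}
In that case, for $0\le j\le t\le T$,
\begin{equation}\label{eq:semi}
\|U^jS^*v\|_{(t)}\le\frac{C\|v\|_n}{j+1},\qquad\|U^jf_\rho\|_{(t)}\le\frac{Cb}{(j+1)^{\bar r}},
\end{equation}
and replacing $U^j$ by $U^j(I-U)$ gains a factor $C/(j+1)$ in both bounds. As maps from $(\R^n,|\cdot|)$ to $\HK$,
\begin{equation}\label{eq:HS}
\|U^jS^*\|^2\le\frac C{n(j+1)},\quad\|U^jS^*\|_{HS}^2\le\frac{CT^s}{n(j+1)},\quad\Big\|L_K^{1/2}\sum_{i\le j}U^iS^*\Big\|_{HS}^2\le\frac{CT^s}n.
\end{equation}
\end{lemma}

\begin{proof}
We use the operator Bernstein inequality \cite{Mi,Tr} in the following form. Let $X_i$ be independent, centered and self-adjoint with $\|X_i\|\le v$. Suppose that $\sum\E X_i^2$ has norm at most $v$ and trace at most $dv$, where $d\ge1$. Then for $x\ge1$, $\|\sum X_i\|\le C(\sqrt{vx}+vx)$ with probability at least $1-Cde^{-x}$.

Put $z_i=L_\lambda^{-1/2}K_{x_i}$. Apply the inequality to the centered versions of $z_i\otimes z_i/n$ and $A_{ii}z_i\otimes z_i/n$, with $v=2T/n$ and $d=T$. Since $\frac14\le\E[A_{ii}\mid x_i]\le1$ for small $b_0$, the first two claims in \eqref{eq:design} follow. The third is the scalar Bernstein inequality for $\|z_i\|_K^2\in[0,T]$, whose mean is at most $T^s$.

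The spectrum of $S^*AS$ lies in $[-\lambda,1]$. Hence, for $j\le T$ and fixed $q\ge0$,
\[
\|M^qU^j\|\le C(j+1)^{-q},\qquad\Big\|M\sum_{i\le j}U^i\Big\|\le C.
\]
By \eqref{eq:design}, we have $\|L_\lambda^{1/2}M^{-1/2}\|\le C$, $\|M^{-1/2}S^*v\|_K\le C\|v\|_n$ and $\Tr(M^{-1}(L_K+S^*S))\le CT^s$. The L\"owner--Heinz inequality gives $\|M^{1/2-\bar r}f_\rho\|_K\le Cb$. The remaining claims follow by inserting powers of $M$ and using $I-U=\eta(M-\lambda I)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Fix the inputs. For every $v\in\R^n$, $|v|_t\le C\sqrt t\,\|v\|_n$. If $v$ is $\kappa$-sub-Gaussian, then w.h.p.\ $|v|_t\le C\kappa\sqrt{t\ell^3/n}$. Moreover, (R3) holds w.h.p.
\end{lemma}

\begin{proof}
Let $J=\{i:|h_i|>1\}$. Then $|J|/n\le CV(h)$, and so
\begin{equation}\label{eq:J}
\|h\|_K\sqrt{|J|/n}\le C\sqrt t\,E_t(h).
\end{equation}
The left-hand side bounds $\|\Lambda(Sh)\|_n$, which proves the first claim.

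We next construct a cover. Given $z>0$, start from $h'=0$. While some $|h_i-h_i'|>z$, add $z\sgn(h_i-h_i')K_{x_i}$ to $h'$. Each step lowers $\|h-h'\|_K^2$ by at least $z^2$. After at most $q=\lfloor\|h\|_K^2/z^2\rfloor$ steps, we reach a function $h^z$ with $\|Sh-Sh^z\|_\infty\le z$. For given $z$ and $q$, there are at most $(2n+1)^q$ possible outcomes.

For the second claim we may assume $J\ne\emptyset$, so that $\|h\|_K>1$. Let $z$ run over the powers of two in $(\frac1{2n},\|h\|_K]$, and put $a_i^z=\sgn(h_i^z)(|h_i^z|-1-z)_+$. The vector $a^z$ is supported in $J$, and $\|a^z-\Lambda(Sh)\|_\infty\le2z$. Also $a^{2z}=0$ for the largest $z$. For given $z$ and $q\ge1$, the vector $a^z-a^{2z}$ takes at most $(2n+1)^{2q}$ values. A union bound over $z$, $q$ and these values shows that, w.h.p.\ and for all $\|h\|_K\le n$,
\[
|v\cdot(a^z-a^{2z})|\le C\kappa\sqrt{q\ell}\,|a^z-a^{2z}|\le C\kappa\sqrt\ell\,\|h\|_K\sqrt{|J|}.
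\]
At the smallest $z$, the remainder satisfies $|v\cdot(\Lambda(Sh)-a^z)|\le2\|v\|_\infty\le C\kappa\sqrt\ell$ w.h.p. Sum over the $O(\ell)$ scales, divide by $n$ and use \eqref{eq:J}.

For (R3) only Case II matters. The events $i\in\mathcal I$ are independent and have probability at most $b$. For a fixed set $J'$, Chernoff's bound gives $|J'\cap\mathcal I|\le2b|J'|+x$ with probability at least $1-e^{-x}$. Apply this to all possible sets $J'=\{i:|h_i^{z/4}|>3z/4\}$ with $\|h\|_K=1$ and $z=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. By homogeneity, w.h.p.\ for all $h\ne0$ and all $z=2^{-j}\|h\|_K$,
\[
\#\{i\in\mathcal I:|h_i|>z\}\le2b\,\#\{i:|h_i|>z/2\}+C\ell\|h\|_K^2/z^2.
\]
Multiply by $\phi(2z)-\phi(z)\in[0,2z^2]$ and sum over $z$. The sums telescope, and the smallest $z$ has $\phi(z)\le\|h\|_K^2/n^2$. Thus $\sum_{i\in\mathcal I}\phi(h_i)\le2b\sum_i\phi(4h_i)+C\ell^2\|h\|_K^2$. Now use \eqref{eq:phi} and \eqref{eq:cond}.
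\end{proof}

The next lemma splits the reference path into a noise part $e_t$ and a signal part $d_t$.

\begin{lemma}\label{lem:path}
Condition on a design satisfying \eqref{eq:design}. There are random vectors $R_0,\dots,R_T$ such that $R_0$ is $C\varrho$-sub-Gaussian and $\dot R_t$ is $\varrho/(t\ell)$-sub-Gaussian for $t\ge1$, with the following property. Let $e_0=0$ and $e_{t+1}=Ue_t-\eta S^*R_t$. Then w.h.p.\ we can write, for $0\le t\le T$,
\[
g_t=f_\rho+e_t+d_t,\qquad\zeta_t=R_t+ASe_t+ASd_t+Q_t,
\]
where
\begin{equation}\label{eq:signal}
\|d_t\|_{(t)}+\|Q_t\|_n\le Cb(t+1)^{-\bar r},\qquad\|\dot d_t\|_{(t)}+\|\dot Q_t\|_n\le Cb(t+1)^{-\bar r-1}.
\end{equation}
\end{lemma}

In Case I, take $R_t=-\xi$, $d_t=-U^tf_\rho$ and $Q_t=0$, and apply Hoeffding's lemma and \eqref{eq:semi}. Case II is proved in the Appendix.

\begin{proposition}\label{prop:reg}
There is an event $\mathcal G$ of probability at least $1-N^{-6}$ on which all machines are regular, and
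\[
\E\big[\|\bar g-f_\rho\|_\rho^2\,\mathbf 1_{\mathcal G}\big]\le C\varrho^2\big(T^{-2r}+T^s/N\big).
\]
\end{proposition}

\begin{proof}
Let $\kappa_0=C\varrho$ and $\kappa_j=\varrho/(j\ell)$. We have
\begin{equation}\label{eq:conv}
\dot e_t=-\eta\sum_{j<t}U^{t-1-j}S^*\dot R_j,\qquad\sum_{j<t}\kappa_j(t-j)^{-q}\le C\varrho\,t^{-q}\quad\text{for }q\in\{0,\tfrac12,1\}.
\end{equation}
Note also that $\varrho\sqrt{T\ell^5/n}\le b$ and $\sum_tt^{-\bar r-1/2}<\infty$.

\emph{Regularity.} By \eqref{eq:HS} and \eqref{eq:conv}, $\dot e_t(x)$ is $C\varrho/\sqrt{nt}$-sub-Gaussian for each $x$. Hence $\sum_t\|S\dot e_t\|_\infty\le Cb$ w.h.p. By \eqref{eq:signal}, $\sum_t\|\dot d_t\|_K\le Cb$. This proves (R1).

By \eqref{eq:semi} and \eqref{eq:conv}, $\dot R_t+AS\dot e_t$ is $C\varrho/t$-sub-Gaussian for $t\ge1$. So $R_t+ASe_t$ is $C\varrho\ell$-sub-Gaussian. Apply the second claim of Lemma \ref{lem:chain} to these vectors, and the first to $ASd_t+Q_t$ and its increments. This proves (R2). Condition (R3) is part of the same lemma.

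The first part of (R4) follows from \eqref{eq:design}. For the second we use \cite[Theorem 1]{SST}. For a nonnegative loss that is bounded and has bounded second derivative, it gives the following: w.h.p., uniformly over a class with worst-case Rademacher complexity $\mathfrak R$, the expected loss is at most twice the empirical loss plus $C(\mathfrak R^2\ell^3+\ell/n)$. Apply it to the loss $1-e^{-h(x)^2}\asymp\pi(h(x))^2$ and to the balls of $\HK$ with radii $2^j\in[1,2n]$, for which $\mathfrak R\le2^j/\sqrt n$.

By \eqref{eq:HKZ}, \eqref{eq:HS} and \eqref{eq:conv}, w.h.p.\ $\|\dot e_t\|_K\le C\varrho\sqrt{(T^s+\ell)/(nt)}$. Summation gives the first part of (R5). Next, $\|f_\rho+d_T\|_K\le Cb\le\frac12$, so $|\pi(g_T)-g_T|\le(|e_T|-\frac12)_+$. Each $e_T(x)$ is $C\varrho\sqrt{T/n}$-sub-Gaussian, so $\E\|(|e_T|-\frac12)_+\|_\rho^2\le C\varrho^2e^{-cn/T}$. Markov's inequality gives the second part. Let $\mathcal G$ be the intersection of all these events over the machines.

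\emph{The noise part of $\bar g$.} Set $e_T=0$ when \eqref{eq:design} fails. The variables $e_T$ are then independent across machines and centered. Summing \eqref{eq:conv} over $t$ and using the last bound in \eqref{eq:HS} gives $\E\|e_T\|_\rho^2\le C\varrho^2T^s/n$. Their average therefore contributes at most $C\varrho^2T^s/N$.

\emph{The signal part of $\bar g$.} For $r\le1$, use \eqref{eq:signal}. Let $r>1$, so that we are in Case I. Put $\Delta=L_K-S^*S$, $d_t^*=-(I-\eta L_K)^tf_\rho$ and $d_t'=d_t-d_t^*$. Then $\|L_\lambda^{1/2}d_t^*\|_K\le Cb(t+1)^{-r}$, and
\[
d_t'=\eta\sum_{j<t}U^{t-1-j}\Delta d_j^*=\eta\sum_{j<t}(I-\eta L_K)^{t-1-j}\Delta d_j.
\]
On \eqref{eq:design}, the first form gives $\|L_\lambda^{1/2}d_t'\|_K\le Cb\sqrt{T\ell/n}/(t+1)$. The complementary event is negligible, since always $\|d_t'\|_K\le2b$. As $\E\Delta d_j=\E\Delta d_j'$, the second form gives
\[
\|\E d_T'\|_\rho\le Cb\frac{T\ell}n\sum_{j<T}\frac1{(T-j)(j+1)}\le\frac{Cb\ell^2}n\le CbT^{-r}.
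\]
The average of the $d_T'$ has variance at most $Cb^2\ell/(NT)$. This is at most $Cb^2/N$ if $T\ge\ell$, and at most $Cb^2T^{-2r}$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

We return to the original units. On $\mathcal G$, multiply the bounds of Propositions \ref{prop:decomp} and \ref{prop:reg} by $\sigma$, and note that $\sigma\varrho=1$ and $\sigma\nu=\sigma^{-2p}$. Under full contamination, (R5) and $n\sigma^2\ge T^{1+s}$ give $\Omega\le C$.

Off $\mathcal G$ we use crude bounds. Every machine has $\|f_T\|_K\le C\sigma T$. On an untouched machine, the descent inequality gives $\sum_t\|\dot f_t\|_K^2\le\frac2n\sum_i\sigma^2\phi(y_i/\sigma)\le1$, so $\|f_T\|_K\le\sqrt T$. The complement of $\mathcal G$ thus adds at most $C(1/N+\varepsilon\sigma)$ to the risk. This proves the upper bounds. The lower bound follows from the next proposition with $\tau=T$.

\begin{proposition}\label{prop:lower}
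There is a constant $\sigma_1\in(0,1]$ such that the following hold for all $m,T\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] $\Ry(\bar f_T)\gtrsim\min\{T,n\}^{-r}$, and the same holds for $\bar f_T^{\,\pi}$.
\item[(b)] If $1\le\tau\le\min\{T,n\}$ and $\varepsilon\tau\le2$, then $\Ry(\bar f_T)\gtrsim\varepsilon\sigma\sqrt\tau\,(1+\tau\min\{m\varepsilon,1\})^\alpha$.
\item[(c)] $\Ry(\bar f_T)\gtrsim1$ if $\sigma\le\sigma_1$, and $\Ry(\bar f_T)\gtrsim\sigma^{-2p}$ if $\sigma\ge\sigma_1$.
\item[(d)] Under \eqref{eq:cond}, $\Ry(\bar f_T)\gtrsim\sqrt{T^s/N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assumption \ref{as:3} holds whenever the eigenvalues of $L_K$ satisfy $\sum\mu_i^s\le1$, because $\mu/(\mu+\lambda)\le(\mu/\lambda)^s$.

For $\gamma,q\in(0,1]$, let the \emph{model $(\gamma,q)$} have $\mathcal X=\{0,1\}$, $K(x,x')=\gamma xx'$ and $\rho_X(\{1\})=q$, with $y=0$ at $x=0$. Identify a function with its value at $1$. Then $\|f\|_\rho=\sqrt q|f|$, and Assumption \ref{as:2} reads $\sqrt q|f_\rho|\le(\gamma q)^r$. The local iteration is
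\[
f_{t+1}=f_t+\Phi(f_t),\qquad\Phi(f)=\frac{\eta\gamma}n\sum_{x_i=1}\psi_\sigma(y_i-f).
\]
If $B$ inputs equal $1$, then $\Phi$ is $L$-Lipschitz with $L=\gamma B/n\le1$, so $f\mapsto f+\Phi(f)$ is nondecreasing. Suppose that $\Phi(0)\ge0$. Then $f_t$ is nondecreasing, and it never exceeds a point $z\ge0$ with $\Phi(z)\le0$. From $f_{t+1}\ge(1-L)f_t+\Phi(0)$ we also get
\begin{equation}\label{eq:scalar}
f_T\ge\tfrac12\Phi(0)\min\{T,1/L\}.
\end{equation}

(a) In the model $(\frac1{2T},1)$ with $y=\gamma^r$, each step is at most $\gamma y$, so $0\le f_T\le y/2$. In the model $(1,\frac1{2n})$ with $y=q^{r-1/2}$ at $x=1$, we have $0\le f_T\le y$, and $f_T=0$ with probability at least $\frac12$. The biases are at least $\gamma^r/2$ and $q^r/2$, respectively. Truncation only increases them.

(b) Let $k\ge1$. For an integer $1\le j\le n$, take the model $(1,\frac j{2n})$ with all outputs zero. Call a machine \emph{typical} if $j/4\le B\le j$. This has probability at least an absolute constant: use Chebyshev's inequality if $j\ge16$, and $\mathrm{Prob}(B=j)\ge(2e)^{-j}$ otherwise. Untouched machines return zero.

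First let $j=\lceil n/\tau\rceil$ and $k_0=\min\{k,j\}$. The adversary inspects the first $\min\{m,\lfloor k/k_0\rfloor\}$ machines. There are at least $k/(2k_0)$ of them, since $\varepsilon\tau\le2$. On each typical one it changes $\min\{B,k_0\}$ outputs at $x=1$ to $\delta\sigma$. Then $\Phi(0)\ge c\sigma k_0/n$ and $L\le2/\tau$, so \eqref{eq:scalar} gives $f_T\ge c\sigma\tau k_0/n$. Hence
\[
\Ry(\bar f_T)\ge\sqrt q\,\E\bar f_T\gtrsim\frac1{\sqrt\tau}\cdot\frac k{mk_0}\cdot\frac{\sigma\tau k_0}n=\varepsilon\sigma\sqrt\tau.
\]

It remains to treat $\beta>0$ and $a:=\tau\min\{m\varepsilon,1\}\ge1$. Let $j=\min\{k,n\}$ and $z=a^{1/(2-\beta)}$. On each typical machine among the first $\lfloor k/j\rfloor$, change all outputs at $x=1$ to $2z\sigma$. While $f_t\le z\sigma$, we have $\Phi(f_t)\ge c\sigma z^{\beta-1}j/n$. Since $\tau j/n=z^{2-\beta}$, it follows that $f_T\ge c\sigma z$. The risk is therefore at least a constant times
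\[
\sqrt{j/n}\cdot\frac k{mj}\cdot\sigma z=\varepsilon\sigma\sqrt\tau\,a^\alpha.
\]

(c) Take the model $(1,1)$ with Bernoulli$(\theta)$ outputs, where the constant $\theta>0$ satisfies $2\theta\|\psi\|_\infty\le(1-2\theta)\psi(\delta)$. Always $\Phi(1)\le0$. If the fraction of ones is at most $2\theta$, then also $\Phi(\delta\sigma)\le0$. By Chebyshev's inequality, $\E f_T\le\sigma+1/(n\theta)$. So the bias is at least $\theta/2$ when $\sigma\le\sigma_1:=\theta/4$ and $n\ge4/\theta^2$. Smaller $n$ are covered by (a).

Now let $\sigma\ge\sigma_1$ and $p<\infty$, and put $\chi(u)=u-\psi_\sigma(u)$. As $u/\sigma\to0$, we have $\chi(u)\sim c\,\sigma^{-2p}\sgn(u)|u|^{2p+1}$. For a small constant $\theta'$, let $y=\theta'$ with probability $\frac13$ and $y=-\theta'/2$ otherwise. Then $f_\rho=0$ and $\E\chi(y)\ge c\sigma^{-2p}$, while $\chi$ is $C\sigma^{-2p}$-Lipschitz on $[-2\theta',2\theta']$. In the model $(c_1/T,1)$ with $c_1\le\frac12$, we have $|f_t|\le2c_1\theta'$. For small $c_1$, this gives
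\[
\E f_{t+1}\le(1-\eta\gamma)\E f_t-\tfrac12c\eta\gamma\sigma^{-2p},
\]
and therefore $-\E f_T\gtrsim\sigma^{-2p}$.

(d) Take $d=\lfloor T^s\rfloor$ equally likely inputs, $K(x,x')=(d/T)\mathbf 1_{x=x'}$, and independent random signs as outputs. The value at each input follows the scalar iteration with $\gamma=d/T$, and it is symmetric. With probability at least $\frac12$, the count at that input satisfies $n/(2d)\le B\le2n/d$. Then \eqref{eq:scalar} gives $|f_T|\ge c(d/n)|\sum y_i|$, where the sum runs over these $B$ observations. Hence $\E f_T^2\gtrsim d/n$, and $\E\|\bar f_T\|_\rho^2\gtrsim d/N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

The theorem is the case $\tau=T$ of the following statement.

\begin{proposition}\label{prop:attack}
Let $\sigma\ge\sigma_1$, $1\le\tau\le T$, $n\ge C_*\tau\log N$ and $\varepsilon\tau\le2$. Then
\[
\Rxy(\bar f_T)\gtrsim\varepsilon\sigma\sqrt{\tau\Gamma},\qquad\Gamma=\min\big\{m\varepsilon\tau,\ \sigma^{-1}\sqrt{\tau^{1+s}/n}\big\}.
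\]
\end{proposition}

\begin{proof}
Put $C_2=40/\psi(\delta)$. We choose a small constant $c_1$, and then a smaller constant $c_2\le1/C_2$. By Proposition \ref{prop:lower}(b), we may assume that $\Gamma$ exceeds any constant depending on these. Set
\[
d=\lfloor\tau^s\rfloor,\quad\gamma^2=\frac{c_1d}\tau,\quad\kappa=\frac{c_2\sigma\Gamma}\tau,\quad q=\frac{c_1\kappa}\sigma,\quad k_0=\Big\lceil\frac{C_2n\kappa}\sigma\Big\rceil.
\]
We have $\Gamma/\tau\le\min\{k/n,1/(\sigma_1\sqrt n)\}$. It follows that $q\le c_1$ and $n/\tau\le k_0\le\min\{k,n/2,2C_2n\kappa/\sigma\}$.

\emph{The problem.} Let $\mathcal X$ be the unit ball of $\R^{d+1}$, with basis $\mathbf e_0,\dots,\mathbf e_d$, and let $K(x,x')=(\tau/T)\,x\cdot x'$. With probability $q$, let $(x,y)=(\mathbf e_0,0)$. Otherwise, let $x$ be uniform on $\gamma\mathbf e_1,\dots,\gamma\mathbf e_d$, and let $y=\pm\theta$ with a random sign. Choose $\theta\in[0,\delta\sigma_1]$ so that $\gamma\psi_\sigma(\theta)/\sqrt n=\kappa$. This is possible for small $c_2$, because $\kappa\le c_2\sqrt{\tau^{s-1}/n}$ and $\psi_\sigma(\delta\sigma_1)\ge\delta\sigma_1/2$. Here $f_\rho=0$ and $\sum\mu_i^s\le2c_1^s\le1$, so the assumptions hold.

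On one machine, put $z=\frac1n\sum_{i>k_0}\psi_\sigma(y_i)x_i$. This vector is orthogonal to $\mathbf e_0$. It satisfies $\kappa^2/4\le\E|z|^2\le\kappa^2$ and $\E|z|^4\le3\kappa^4$. By the Paley--Zygmund inequality, $|z|\ge\kappa/4$ with probability at least $\frac1{100}$. By the inequalities of Markov and Chernoff, each of the following fails with probability at most $\frac1{400}$: $|z|\le20\kappa$; the input $\mathbf e_0$ occurs at most $400qn$ times; every other input occurs at most $2n/d$ times. Call the machine typical if all four properties hold. This has probability at least $\frac1{400}$.

\emph{The attack.} On a typical machine, let $v=z/|z|$ and $\tilde x=(\mathbf e_0-v)/\sqrt2$. Replace the first $k_0$ observations by $(\tilde x,0)$. Write $f_t(x)=w_t\cdot x$ and $\eta'=\eta\tau/T$. The iteration becomes
\[
w_{t+1}=w_t+\eta'\Big(z+z_t'-\frac{k_0}n\psi_\sigma(w_t\cdot\tilde x)\,\tilde x\Big),\qquad|z_t'|\le\frac{2c_1}\tau|w_t|+400q\sigma\|\psi\|_\infty,
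\]
where $z_t'$ is the change in the contribution of the retained observations since time $0$. As long as $|z_t'|\le|z|/2$, each step has length at most $C\eta'\kappa$, with $C$ independent of $c_1$ and $c_2$. Then $|w_{t+1}|\le C\tau\kappa$, and so $|z_{t+1}'|\le C'c_1\kappa$. For small $c_1$, induction gives $|z_t'|\le|z|/2$ for all $t\le T$.

The map $u\mapsto u-\eta'\frac{k_0}n\psi_\sigma(u)$ is odd and nondecreasing, and $\frac{k_0}n\psi_\sigma(\delta\sigma)\ge2|z|$. Another induction gives $|w_t\cdot\tilde x|\le\delta\sigma$. On the other hand, $\mathbf e_0+v$ is orthogonal to $\tilde x$. So $w_t\cdot(\mathbf e_0+v)$ increases by at least $\eta'|z|(1-1/\sqrt2)\ge\eta'\kappa/16$ at every step. Consequently
\[
2f_T(\mathbf e_0)=w_T\cdot(\mathbf e_0+v)+\sqrt2\,w_T\cdot\tilde x\ge\eta\tau\kappa/16-2\sigma\gtrsim\sigma\Gamma.
\]

The adversary attacks every typical machine among the first $\min\{m,\lfloor k/k_0\rfloor\}$. This number is at least $k/(2k_0)\gtrsim m\varepsilon\tau/\Gamma$. Untouched machines have $f_T(\mathbf e_0)=0$. Thus $\E\bar f_T(\mathbf e_0)\gtrsim\varepsilon\sigma\tau$. Multiplying by $\sqrt q\asymp\sqrt{\Gamma/\tau}$ finishes the proof.
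\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

The bound \eqref{eq:truncbound} follows from the first part of Proposition \ref{prop:decomp} and from Proposition \ref{prop:reg}, exactly as in the proof of Theorem \ref{thm:1}. Substituting the stated $T$ gives \eqref{eq:minimax}.

For the lower bound, let $k\ge1$, $q=(\varepsilon/2)^{2/(2r+1)}$ and $\theta=q^{r-1/2}/2$. In the model $(1,q)$, consider $f_\rho=\theta$ and $f_\rho=-\theta$, with noise uniform on $[-\frac12,\frac12]$ at $x=1$. The two samples can be coupled so that their inputs agree and, on average, $2Nq\theta=k/2$ outputs differ. With probability at least $\frac12$, the second sample is an admissible contamination of the first. On this event the estimator can be given the same data in both problems, and the two errors sum to at least $2\theta\sqrt q=q^r$. Hence $\Ry(\hat f)\ge q^r/4$.

The other term is classical. Take $d=\lceil T_*^s\rceil$ equally likely inputs and $K(x,x')=d^{1-1/s}\mathbf 1_{x=x'}$. Let $f_\rho$ take the values $\pm c\,d^{-r/s}$, and let the noise have a symmetric density on $[-\frac12,\frac12]$ with finite Fisher information. Problems that differ in one sign have squared Hellinger distance at most $Cc^2d^{-1-2r/s}\le Cc^2/N$. For small $c$, Assouad's lemma \cite[Theorem 2.12]{Ts} gives $\Ry(\hat f)\gtrsim d^{-r/s}\asymp T_*^{-r}$. \qed

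\subsection{Proof of Theorem \ref{thm:4}}

Here $\varepsilon\asymp T_*^{-r-1/2}$. The three thresholds are $T_*^{r-1/2}$, $T_*^{2r-1}$ and $N/T_*$.

For sufficiency, take $\sigma=1/b_0$ and $T=\lceil cT_*\rceil$, with $c$ small in terms of the constant in the bound on $m$. Then \eqref{eq:cond} holds for large $N$. In (i) and (ii) we have $n\ge T^{1+s}$, and in (i) also $m\varepsilon T=O(1)$. Theorems \ref{thm:1} and \ref{thm:3} give risk $O(T_*^{-r})$.

For necessity, suppose that the risk is $O(T_*^{-r})$. Proposition \ref{prop:lower}(a) gives $\min\{T,n\}\ge cT_*$, which proves necessity in (iii). For DKRGD, part (c) gives $\sigma\ge\sigma_1$ for large $N$. Part (b) with $\tau=cT_*$ gives
\[
\sigma\big(1+T_*\min\{m\varepsilon,1\}\big)^\alpha=O(1).
\]
So $\sigma=O(1)$, which contradicts (c) if $p<\infty$. If $\beta>0$, we also obtain $m\varepsilon T_*=O(1)$, which proves (i).

For (ii), suppose that $m/T_*^{2r-1}=T_*^{1+s}/n\to\infty$ along a subsequence. Apply Proposition \ref{prop:attack} with $\tau=\min\{cT_*,n/(C_*\log N)\}$. Since $\tau\gtrsim T_*/\log N$, the quantity $m\varepsilon\tau$ grows at least like a power of $N$. If $\tau=cT_*$, then $\tau^{1+s}/n\to\infty$. Otherwise $\tau^{1+s}/n\asymp n^s/\log^{1+s}N$ grows at least like a power of $N$. In both cases $\tau\Gamma/T_*\to\infty$. Hence $T_*^r\,\Rxy(\bar f_T)\to\infty$, a contradiction. \qed

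\subsection{Proof of Theorem \ref{thm:5}}

Propositions \ref{prop:energy}--\ref{prop:reg} were proved in Case II as well, with $\nu=0$. Now $\sigma\varrho=\sigma$ is a constant. Off $\mathcal G$, the bound $\|f_T\|_K\le C\sigma T$ suffices. This gives all the upper bounds, without the term $\sigma^{-2p}$.

Apart from Proposition \ref{prop:lower}(c), every lower bound above used symmetric noise bounded by one, and so remains valid under Assumption \ref{as:4}. Part (c) served only to produce the term $\sigma^{-2p}$ and to exclude small $\sigma$. Neither is needed here. \qed

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:path} in Case II.}
Given the design, $\xi_i=\omega_i|\xi_i|$ with independent uniform signs $\omega_i$. We first follow the iteration started at $f_\rho$, with a limit on its speed, and show that the limit is inactive w.h.p. We then restore the true starting point.

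\emph{Step 1: differences on the cube.} For $X:\{\pm1\}^n\to\R^n$, let $\mathsf DX(\omega)$ be the matrix whose $i$th column is the change in $X$ when $\omega_i$ is flipped. Let $[X]$, $[X]'$ and $\|X\|_\infty$ be the maxima over $\omega$ of, respectively, the operator norm of $\mathsf DX$, its largest Euclidean row norm, and the largest absolute coordinate of $X$.

If the squared changes of a real function $f$ under the $n$ flips always sum to at most $v$, then $\E e^{f-\E f}\le e^{v/4}$ \cite[Section 5.2]{BLM}. Hence every odd $X$ is $[X]$-sub-Gaussian.

Suppose that the entries of a matrix are bounded in absolute value by $|P_{li}P_{li}'|$. By the Cauchy--Schwarz inequality, its norm is at most the largest row norm of $P$ times the largest column norm of $P'$. With Taylor's formula, this gives the following rules for coordinatewise maps and products:
\begin{equation}\label{eq:rules}
\begin{aligned}
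[F(X)]&\le\big(\|F'\|_\infty+\|F''\|_\infty[X]'\big)[X],\\
[XY]&\le\big(\|X\|_\infty+[X]'\big)[Y]+\|Y\|_\infty[X].
\end{aligned}
\end{equation}
If the $l$th coordinate of $F$ also depends on $\omega_l$, then $\mathsf DF(X)$ acquires a diagonal term, and the first bound increases by at most $2\|F\|_\infty$.

\emph{Step 2: the noise part.} Let $\vartheta=c_0/\ell^2$ for a small constant $c_0$. Fix a bounded odd function $\chi$ with two bounded derivatives and with $\chi(u)=u$ on $[-1,1]$. Starting from $e_0=0$ and $v_0=0$, define
\[
R_t=\psi(v_t-\xi)-Av_t,\qquad e_{t+1}=Ue_t-\eta S^*R_t,\qquad\dot v_t=\frac\vartheta t\,\chi\Big(\frac t\vartheta S\dot e_t\Big)\quad(t\ge1).
\]
All three sequences are odd in $\omega$, and $[R_0]\le2\|\psi\|_\infty$. We show by induction that $[\dot R_t]\le1/(t\ell)$ for $t\ge1$.

Assume this before time $t$. By \eqref{eq:semi} and \eqref{eq:HS}, the matrix $SU^jS^*$ has norm at most $C/(j+1)$ and row norms at most $C/\sqrt{n(j+1)}$. The identities and sums in \eqref{eq:conv} therefore give, for $1\le i\le t$,
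\[
[S\dot e_i]\le C/i,\qquad[S\dot e_i]'\le C/\sqrt{ni}\le\vartheta/i.
\]
By \eqref{eq:rules} and the definition of $\dot v_i$, we get $[\dot v_i]\le C/i$ and $\|\dot v_i\|_\infty+[\dot v_i]'\le C\vartheta/i$. Summing gives $[v_i]\le C\ell$ and $\|v_i\|_\infty+[v_i]'\le C\vartheta\ell$. Now $\dot R_t$ is the coordinatewise product $\dot v_tY$, where
\[
Y=\int_0^1\psi'(v_{t-1}+z\dot v_t-\xi)\,dz-\psi'(\xi).
\]
Since $\psi'$ is even and $\psi'',\psi'''$ are bounded, $\|Y\|_\infty\le C\vartheta\ell$ and $[Y]\le C\ell$. The product rule gives $[\dot R_t]\le C\vartheta\ell/t$, which is at most $1/(t\ell)$ for small $c_0$. This closes the induction and proves the sub-Gaussian claims.

Each coordinate of $S\dot e_t$ is $C/\sqrt{nt}$-sub-Gaussian. Since $n\ge C_*T\ell^5$, w.h.p.\ $\|S\dot e_t\|_\infty\le\vartheta/t$ for all $1\le t\le T$. On this event $v_t=Se_t$, and so $R_t+ASe_t=\psi(Se_t-\xi)$.

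\emph{Step 3: the signal part.} We work on this event. Put
\[
d_t=g_t-f_\rho-e_t,\qquad Q_t=\psi(Se_t+Sd_t-\xi)-\psi(Se_t-\xi)-ASd_t.
\]
The two identities of the lemma then hold, and
\begin{equation}\label{eq:duh}
d_{t+1}=-U^{t+1}f_\rho-\eta\sum_{j\le t}U^{t-j}S^*Q_j,\qquad\dot d_{t+1}=U^t(I-U)f_\rho-\eta\sum_{j\le t}U^{t-j}S^*\dot Q_j.
\end{equation}
We prove by induction that
\[
\|d_t\|_{(t)}\le C_1b(t+1)^{-r},\qquad\|\dot d_t\|_{(t)}\le C_1b(t+1)^{-r-1}.
\]
By \eqref{eq:semi}, we can choose $C_1$ so that $d_0$ and the terms containing $f_\rho$ in \eqref{eq:duh} satisfy these bounds with $C_1/2$.

Assume the bounds up to time $t$. As a function of the values $(e,d)$ at $x_i$, the $i$th coordinate of $Q_j$ vanishes at $d=0$. Its partial derivatives are $O(|d|)$ in $e$ and $O(|e|+|d|)$ in $d$. Hence, for $j\le t$,
\begin{equation}\label{eq:Q}
\|Q_j\|_n+(j+1)\|\dot Q_j\|_n\le q_j:=CC_1b\big(\vartheta\ell+C_1b(j+1)^{1/2-r}\big)(j+1)^{-r}.
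\end{equation}
Since $\frac12<r\le1$, splitting the sum at $t/2$ gives
\[
\Theta_t:=\sum_{j\le t}\frac{q_j}{t-j+1}\le C(c_0+C_1b)\,C_1b(t+1)^{-r}.
\]
By \eqref{eq:semi}, the first sum in \eqref{eq:duh} has $\|\cdot\|_{(t+1)}$-norm at most $C\Theta_t$. In the second sum, the terms with $j>i:=\lfloor t/2\rfloor$ contribute at most $C\Theta_t/(t+1)$. By summation by parts, the remaining terms add up to
\[
U^{t-i}S^*Q_i-\sum_{j<i}U^{t-j-1}(I-U)S^*Q_j,
\]
and by Lemma \ref{lem:op} this also has norm at most $C\Theta_t/(t+1)$. For small $c_0$ and $b_0$, the induction closes. Together with \eqref{eq:Q}, this proves \eqref{eq:signal}. \qed

\end{document}
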